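\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\quad\hbox{\vrule width 4pt height 6pt depth 1.5pt}}
\newcommand{\argmin}{\mathop{\rm arg\,min}}
\newcommand{\ep}{\mathsf{E}}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{Optimal Rates for Learning Ising Models and Binary Markov Random Fields under an $\ell_1$ Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the number of samples needed to estimate the couplings of an Ising model on $p$ spins. The only assumption on the model is that the parameters at each spin have $\ell_1$ norm at most a known $M$, where $1\le M\le p$. Entrywise accuracy $\varepsilon\le 1/5$ requires of order $e^{4M}\varepsilon^{-2}\log p$ samples, and a polynomial time estimator attains this order. The best earlier guarantee known to us for efficient estimation in this class is $\mathrm{poly}(M)\,e^{8M}\varepsilon^{-4}\log p$.

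More generally, consider a binary Markov random field of fixed order $t$, and let the sampling distribution be within total variation distance $\delta$ of the model. The minimax entrywise rate for the interactions of order $t$ is shown to be $e^{tM}\sqrt{\log p/n}+e^{2tM}\delta$, whenever this quantity is below a constant.

Graph selection is also studied. For zero-field Ising models of degree at most $d$, with coupling magnitudes in $[\alpha,\beta]$, its sample complexity is of order $e^{4\beta d}\alpha^{-2}\log p$, provided $2\alpha\le\beta\le1$ and $3\le d\le\sqrt p$.
\end{abstract}

\noindent{\bf Keywords:\/} graphical model selection, inverse probability weighting, Ising model, Markov random field, minimax rate, one-step estimator, sample complexity.

\section{Introduction}

Learning the conditional dependence structure of many variables from few observations is a central task of high dimensional statistics. For binary data the standard models are the Ising model and its higher order versions. For $T\subseteq\{1,\dots,p\}$ and $x\in\{-1,1\}^p$ write $\chi_T(x)=\prod_{i\in T}x_i$. A binary Markov random field of order $t$ is a distribution
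\begin{equation}\label{model}
P_\theta(x)\propto e^{f_\theta(x)},\qquad f_\theta(x)=\sum_{1\le|T|\le t}\theta_T\chi_T(x).
\end{equation}
The case $t=2$ is the Ising model, with couplings $\theta_{ij}$ and external fields $\theta_i$. The quantity $\max_i\sum_{T\ni i}|\theta_T|$ is called the \emph{width} of the model.

The width is the counterpart of the matrix $\ell_1$ norm of a precision matrix. Cai, Liu and Luo (2011) proved that their CLIME estimator has entrywise error of order $M^2\sqrt{\log p/n}$ when this norm is at most $M$. Their bound needs neither sparsity nor incoherence. They derived their other rates from it, and they closed by proposing an extension to the Ising model.

Much has since been learned about that model. Ravikumar, Wainwright and Lafferty (2010) analyzed $\ell_1$ penalized logistic regression under an incoherence condition. Santhanam and Wainwright (2012) showed that the sample size must grow exponentially with the width. Bresler (2015) gave an efficient algorithm for all graphs of bounded degree, with a running time whose exponent does not depend on the degree. For degree $d$ and coupling magnitudes in $[\alpha,\beta]$, the interaction screening estimator of Vuffray et al.\ (2016) recovers the graph from $\mathrm{poly}(d)\,e^{6\beta d}\alpha^{-2}\log p$ samples. Those authors recorded the best possible coefficient of $\beta d$ as lying between $1$ and $4$.

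Klivans and Meka (2017) replaced the degree bound by a bound $M$ on the width. They reached entrywise accuracy $\varepsilon$ with $e^{O(M)}\varepsilon^{-4}\log(p/\varepsilon)$ samples and also treated higher order fields, as did Hamilton, Koehler and Moitra (2017) for bounded degree. Wu, Sanghavi and Dimakis (2019) obtained $M^2e^{12M}\varepsilon^{-4}\log p$. The best bound we know for an efficient method in this class is $\mathrm{poly}(M)\,e^{8M}\varepsilon^{-4}\log p$; see Vuffray, Misra and Lokhov (2020) and the recent account of Jayakumar et al.\ (2026).

Two questions thus remain. Under a width bound alone, the known error is of order $(\log p/n)^{1/4}$, whereas CLIME attains $(\log p/n)^{1/2}$. Which is correct for discrete data? And what is the true exponential dependence on the width?

This paper answers both. The minimax entrywise rate for the Ising couplings is
\[
e^{2M}\sqrt{\frac{\log p}{n}},
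\]
up to absolute constants, whenever $1\le M\le p$ and the rate is below a constant. It is attained in polynomial time, given $M$. No factor polynomial in $M$ or in the degree is lost. We prove the corresponding result for every fixed order $t$ and for contaminated data. As a consequence, for $2\alpha\le\beta\le1$ and $3\le d\le\sqrt p$, graph selection in zero-field models of degree $d$ has sample complexity of exact order $e^{4\beta d}\alpha^{-2}\log p$.

Section \ref{sec:est} constructs the estimator and Section \ref{sec:rates} gives the upper and lower bounds. Section \ref{sec:graph} treats graph selection and Section \ref{sec:comp} treats computation. Section \ref{sec:disc} describes the limits of the results. All proofs are collected in Section \ref{sec:proofs}.

\section{Estimation via Inverse Probability Weighting}\label{sec:est}

Throughout, $t\ge2$ is fixed, $p\ge t$ and $1\le M\le p$. The letters $c$ and $C$ denote positive constants that depend only on $t$ and may change between occurrences. For a vector $v$, $|v|_r$ is its $\ell_r$ norm. The parameter space is
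\[
\mathcal U_t(M)=\Big\{\theta:\ \max_{1\le i\le p}\sum_{T\ni i}|\theta_T|\le M\Big\}.
\]
We use the following sampling condition, in which $\delta=0$ gives the usual setting.

\medskip\noindent
{\bf (C).} The observations $X_1,\dots,X_n$ are independent with common law $Q$ on $\{-1,1\}^p$, and $\mathrm{TV}(Q,P_\theta)\le\delta$ for some $\theta\in\mathcal U_t(M)$.
\medskip

For a set $S$ with $1\le|S|\le t$, define
\[
\partial_Sf_\theta=\sum_{T\supseteq S}\theta_T\chi_{T\setminus S},\qquad
\tau_S=\ep_\theta\,\partial_Sf_\theta(X).
\]
We estimate every $\tau_S$. Note that $\tau_S=\theta_S$ if no proper superset of $S$ has a nonzero coefficient. This is always so when $|S|=t$.

\subsection{A correction with quadratic bias}

Fix $S$, and put $s=|S|$ and $K=e^{2sM}$. Let $\mathcal T$ be the family of sets of size at most $t$ that meet $S$. For $\vt\in\mathbb R^{\mathcal T}$ write $f_\vt=\langle\vt,\Phi\rangle$, where $\Phi=(\chi_T)_{T\in\mathcal T}$. The \emph{fibre} $F(x)$ consists of the $2^s$ configurations that agree with $x$ outside $S$. Define
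\[
\pi_\vt(x)=\frac{e^{f_\vt(x)}}{\sum_{x'\in F(x)}e^{f_\vt(x')}},\qquad
Y_\vt(x)=\frac1{\pi_\vt(x)},\qquad
\psi_\vt(x)=2^{-s}\chi_S(x)Y_\vt(x).
\]
While $S$ is fixed, we identify $\theta$ with its restriction to $\mathcal T$. Then $|\theta|_1\le sM$, and $\pi_\theta$ is the conditional law of the spins in $S$ given the others. For every $\vt$ with $|\vt|_1\le sM$ we have
\begin{equation}\label{Ybound}
1\le Y_\vt\le 2^sK.
\end{equation}

Weighting by $Y_\theta$ makes the spins in $S$ uniform, so that $\ep_\theta[\Phi(X)Y_\theta(X)]=0$. This identity plays the part that $\Sigma\Omega=I$ plays for CLIME. It gives a correction to any pilot value $\vt$, with a bias that is of second order in the error of the pilot.

\begin{lemma}\label{le:bias}
Let $u=\log(\pi_\theta/\pi_\vt)$ and $\phi(u)=e^u-1-u$. On every fibre $F$,
\[
\ep_\theta\big[\partial_Sf_\vt(X)+\psi_\vt(X)-\partial_Sf_\theta(X)\mid X\in F\big]
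=2^{-s}\sum_{x\in F}\chi_S(x)\phi(u(x)).
\]
\end{lemma}

\subsection{The estimator}

Let $\rho\in(0,1)$ be the allowed failure probability. Set
\[
L=C_0\log(p/\rho),\qquad \nu=1+1/L,\qquad \eta=\sqrt{L/(nK)}.
\]
Here $C_0$ is a large constant, and $c_0\le1$ below is a small one. Both depend only on $t$.

A \emph{run} is one pass through the data, which produces a sequence of pilots in a convex set $\Theta$. There are two kinds of run.
\begin{itemize}
\item If $s<t$, put $\Theta=\{\vt:|\vt|_1\le sM\}$ and $\kappa=b=0$.
\item If $s=t$, the run takes a \emph{window} $(b,R)$ with $R\ge1$ as input. Put $\Theta=\{\vt:|\vt|_1\le sM,\ |\vt_S-b|\le R\}$ and $\kappa=M/R$.
\end{itemize}
Let $e_S$ be the unit vector in coordinate $S$, and define
\begin{align}
W_\vt(x,x')&=\sqrt{K\min\{\pi_\vt(x),\pi_\vt(x')\}},\nonumber\\
G_\vt(x)&=Y_\vt(x)\sum_{x'\in F(x)}W_\vt(x,x')\{\Phi(x')-\Phi(x)\}-c_0\kappa\,\psi_\vt(x)\,e_S.\label{field}
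\end{align}
For $k=1,\dots,n$, the $k$th pilot is
\begin{equation}\label{update}
\vt_k=\argmin_{\vt\in\Theta}\Big\{\sum_{j<k}\langle G_{\vt_j}(X_j),\vt\rangle
+\frac{L|\vt|_\nu^2+\kappa^2(\vt_S-b)^2}{\eta M}\Big\}.
\end{equation}
The run returns two numbers,
\begin{equation}\label{outputs}
\hat\tau=\frac1n\sum_{k=1}^n\{\partial_Sf_{\vt_k}(X_k)+\psi_{\vt_k}(X_k)\},\qquad
\bar\vt=\frac{\sum_kY_{\vt_k}(X_k)\,\vt_{k,S}}{\sum_kY_{\vt_k}(X_k)}.
\end{equation}

If $s<t$, our estimator $\hat\tau_S$ is the value $\hat\tau$ from a single run. If $s=t$, we first locate $\theta_S$ roughly. Start from $b=0$, with $R$ the least power of two that is at least $\max(M,8)$. While $R>8$, make a run with window $(b,R)$, replace $b$ by an integer nearest to $\bar\vt$, and halve $R$. When $R=8$, make a last run and set $\hat\theta_S=\hat\tau_S=\hat\tau$. All runs use the same data, and none uses $\delta$.

The form of (\ref{field}) reflects one property of the model. In each fibre, at most one configuration can have conditional probability as small as $1/K$. The weights $W_\vt$ make the pilot much more accurate on the other configurations. When $s=t$, the probability of the remaining one is then governed by the single number $\vt_S$, which the last term of (\ref{field}) moves towards $\theta_S$.

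\section{Rates of Convergence}\label{sec:rates}

\subsection{Rates under the entrywise norm}

Define
\[
r_n(\rho)=e^{tM}\sqrt{\frac{\log(p/\rho)}n}+e^{2tM}\delta,\qquad r_n=r_n(1).
\]

\begin{theorem}\label{th:upper}
Suppose that (C) holds and $r_n(\rho)\le c$. Then, with probability at least $1-\rho$,
\[
\max_{1\le|S|\le t}|\hat\tau_S-\tau_S|\le Cr_n(\rho).
\]
In particular, $\max_{|S|=t}|\hat\theta_S-\theta_S|\le Cr_n(\rho)$.
\end{theorem}

No estimator does better, whatever its computational cost.

\begin{theorem}\label{th:lower}
For all $n\ge1$ and $0\le\delta\le1$,
\[
\inf_{\tilde\theta}\ \sup_{\theta,Q}\ Q^n\Big(\max_{|S|=t}|\tilde\theta_S-\theta_S|\ge c\min(r_n,1)\Big)\ge\frac38 ,
\]
where the supremum is over $\theta\in\mathcal U_t(M)$ and $Q$ with $\mathrm{TV}(Q,P_\theta)\le\delta$.

Moreover, let $\delta=0$ and $0<\varepsilon<2^{-t}$. If an estimator has $\max_{|S|=t}|\tilde\theta_S-\theta_S|\le\varepsilon$ with probability at least $2/3$ for every $\theta\in\mathcal U_t(M)$, then $n\ge ce^{2tM}\varepsilon^{-2}\log p$.
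\end{theorem}

Together the two theorems show that the sample complexity is of order $e^{2tM}\varepsilon^{-2}\log p$ for $\varepsilon<2^{-t}$. For the Ising model this is $e^{4M}\varepsilon^{-2}\log p$.

\subsection{Rates under the spectral and Frobenius norms}

As for CLIME, the entrywise bound gives bounds in other norms. Let $t=2$, and let $J=(\theta_{ij})$ and $\hat J=(\hat\theta_{ij})$ have zero diagonals. Let $\lambda_n=Cr_n(\rho)$ be the bound in Theorem \ref{th:upper}. Define $\tilde J$ as the matrix of least entrywise $\ell_1$ norm subject to $\max_{i,j}|\tilde J_{ij}-\hat J_{ij}|\le\lambda_n$.

\begin{corollary}\label{cor}
Assume the conditions of Theorem \ref{th:upper}, and let $\max_i\sum_{j\ne i}|\theta_{ij}|^q\le s_0$ for some $0\le q<1$, with $0^0=0$. With probability at least $1-\rho$, the spectral and Frobenius errors satisfy
\[
\|\tilde J-J\|_2\le s_0(2\lambda_n)^{1-q},\qquad
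p^{-1}\|\tilde J-J\|_F^2\le s_0(2\lambda_n)^{2-q}.
\]
\end{corollary}

All our upper bounds follow from a statement about a single run. Put
\[
\zeta_s=e^{sM}\sqrt{L/n}+e^{2sM}\delta .
\]

\begin{theorem}\label{th:run}
Suppose that (C) holds and $\zeta_t\le c$. Consider a run with $s<t$, or a run with $s=t$ and a nonrandom window such that $|\theta_S-b|\le R$. With probability at least $1-8e^{-L}$ the following hold.

(i). If $s<t$, or if $s=t$ and $R=8$, then $|\hat\tau-\tau_S|\le C\zeta_t$.

(ii). If $s=t$, then $|\bar\vt-\theta_S|\le2+R/4$.
\end{theorem}

\subsection{Comparison with nodewise estimators}

The analyses of Klivans and Meka (2017), Wu, Sanghavi and Dimakis (2019) and Vuffray, Misra and Lokhov (2020) treat one spin at a time. They bound an excess prediction risk by a multiple of $\sqrt{\log p/n}$. That risk is quadratic in the parameter error, which is the source of the fourth root. The proof for CLIME avoids this loss by using the $\ell_1$ bound at both indices of an entry. We do the same by conditioning on the complement of the whole set $S$. By Lemma \ref{le:bias}, the quadratic risk of the pilot then enters the final error without a square root.

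The principle that a one-step correction needs only fourth-root accuracy of the pilot is classical; see Chernozhukov et al.\ (2018) for a general account. It underlies the debiased estimators of Zhang and Zhang (2014) and van de Geer et al.\ (2014). For $t=2$, our correction is close to the doubly robust odds ratio estimators of Chen (2007) and Tchetgen Tchetgen, Robins and Rotnitzky (2010). The weighting identity is a block form of interaction screening (Vuffray et al., 2016), and the use of an online learner follows Klivans and Meka (2017).

These ideas account for the power of $n$. The exact factor $e^{tM}$ needs more, because the weights $Y_\vt$ can be as large as $e^{2tM}$, and a pilot that is overconfident on a rare event can ruin the correction. The field (\ref{field}) is designed to prevent this. Its key property is Lemma \ref{le:fibre} below.

Our lower bounds use independent blocks. The blocks are spins in a strong field, as in Haah, Kothari and Tang (2022), or cliques with edges removed, as in Santhanam and Wainwright (2012). The sharp exponent comes from perturbations that vanish unless $t$ spins are reversed together. Corrupted samples have been studied before, under several models, by Goel, Kane and Klivans (2019) and Prasad et al.\ (2020).

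\section{Graphical Model Selection}\label{sec:graph}

The graph of $P_\theta$ joins $i$ and $j$ if $\theta_T\neq0$ for some $T\supseteq\{i,j\}$. Call $T$ \emph{maximal} if $\theta_T\ne0$ and no proper superset of $T$ has a nonzero coefficient. Let $\mathcal U_t(M,\alpha)$ consist of those $\theta\in\mathcal U_t(M)$ for which $|\theta_T|\ge\alpha$ whenever $T$ is maximal and $|T|\ge2$. For $t=2$ this says that every nonzero coupling has magnitude at least $\alpha$.

We estimate the graph by joining $i$ and $j$ if $|\hat\tau_S|>\alpha/2$ for some $S\supseteq\{i,j\}$.

\begin{theorem}\label{th:graph}
Let $0<\alpha\le2^{1-t}$, and consider condition (C) with $\theta\in\mathcal U_t(M,\alpha)$.

(i). If $n\ge Ce^{2tM}\alpha^{-2}\log(p/\rho)$ and $\delta\le c\alpha e^{-2tM}$, then the estimated graph is correct with probability at least $1-\rho$.

(ii). If $n\le ce^{2tM}\alpha^{-2}\log p$, or if $\delta\ge C\alpha e^{-2tM}$, then every estimator of the graph errs with probability at least $3/8$ for some admissible $\theta$ and $Q$.
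\end{theorem}

The most studied setting has bounded degree and no external field. Let $\mathcal I(d,\alpha,\beta)$ be the class of zero-field Ising models of degree at most $d$ whose nonzero couplings satisfy $\alpha\le|\theta_{ij}|\le\beta$. Let $n^*$ be the least sample size at which some estimator recovers the graph, from uncontaminated data, with probability at least $2/3$ throughout this class.

\begin{theorem}\label{th:degree}
Suppose that $0<2\alpha\le\beta\le1$ and $3\le d\le\sqrt p$. There are absolute constants $c,C>0$ such that
\[
c\,\frac{e^{4\beta d}\log p}{\alpha^2}\ \le\ n^*\ \le\ C\,\frac{e^{4\beta d}\log p}{\alpha^2}.
\]
The upper bound is attained by our estimator with $M=\max(1,\beta d)$. The lower bound holds even for ferromagnetic models.
\end{theorem}

The lower bound is proved on a finite, known list of models. In the normalization (\ref{model}), the factor $e^{2\beta d}$ that is sometimes quoted for known couplings therefore cannot hold for arbitrary lists. An edge may be visible only when two spins are reversed at once.

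\section{Computation}\label{sec:comp}

The problems for different sets $S$ can be solved separately. There are at most $p^t$ of them, and each takes $O(\log(2M))$ runs. A run consists of $n$ strongly convex programs in $O(p^{t-1})$ variables, with one $\ell_1$ constraint and at most one interval constraint. Exact solutions are not needed. The proof of Theorem \ref{th:run} allows each minimizer in (\ref{update}) to be replaced by a feasible point within $\ell_1$ distance $1/(nK)$ of it. The total time is thus polynomial in $n$ and $p$.

For the Ising model we solve one problem per pair, whereas nodewise methods solve one per spin. The rate $\sqrt{\log p/n}$ can be kept at the nodewise cost if the sharp exponent is given up.

\begin{proposition}\label{pr:fast}
Let $t=2$ and assume the conditions of Theorem \ref{th:upper}. From the $p$ runs with $s=1$, and $O(np^2)$ further arithmetic operations, one can compute estimates with
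\[
\max_{i<j}|\check\theta_{ij}-\theta_{ij}|\le e^{CM}\big(\sqrt{\log(p/\rho)/n}+\delta\big)
\]
with probability at least $1-\rho$.
\end{proposition}

\section{Discussion}\label{sec:disc}

The entrywise guarantee of CLIME, a rate $\sqrt{\log p/n}$ under an $\ell_1$ bound alone, extends to binary graphical models. The constant in front is the inverse square root of the smallest conditional probability that the class allows for a block of $t$ spins.

The results have several limits. The estimator needs an upper bound $M$ on the width. Its optimality is in the worst case over the class, and particular models may be much easier. For $|S|<t$ we estimate the average interaction $\tau_S$, which can differ from $\theta_S$. In particular, we make no claim about the external fields of an Ising model. Condition (C) covers misspecification and Huber contamination, but not an adversary who edits the sample after seeing it. Theorem \ref{th:degree} leaves open the range $\beta<2\alpha$, which includes equal couplings. We have not optimized the constants or studied numerical performance.

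It would be of interest to attain the sharp factor $e^{2M}$ at the cost of Proposition \ref{pr:fast}, and to find the sharp rate for larger alphabets.

\section{Proof of Main Results}\label{sec:proofs}

\noindent{\bf Proof of Lemma \ref{le:bias}.}
On a fibre $F$, the function $\partial_Sf_\vt$ is constant and equals $2^{-s}\sum_{x\in F}\chi_S(x)f_\vt(x)$. Also $u-(f_\theta-f_\vt)$ is constant on $F$, and $\sum_{x\in F}\chi_S(x)=0$. Therefore
\begin{equation}\label{Dmu}
\begin{split}
D&:=\partial_Sf_\theta-\partial_Sf_\vt=2^{-s}\sum_{x\in F}\chi_S(x)u(x),\\
\mu&:=\ep_\theta[\psi_\vt(X)\mid X\in F]=2^{-s}\sum_{x\in F}\chi_S(x)e^{u(x)}.
\end{split}
\end{equation}
The left side in the lemma is $\mu-D$. \qed

\bigskip
The proof of Theorem \ref{th:run} uses three more lemmas. The first is deterministic and is the main step. For a fibre $F$ and a pilot $\vt$, define
\[
y=\sum_{x\in F}e^{u(x)},\qquad B=\sum_{x\in F}\phi(u(x)),\qquad
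\Gamma=\ep_\theta[\langle G_\vt(X),\vt-\theta\rangle\mid X\in F].
\]
Note that $y=\ep_\theta[Y_\vt(X)\mid X\in F]$. When $s=t$, we have $D=\theta_S-\vt_S$ on every fibre.

\begin{lemma}\label{le:fibre}
Let $\theta\in\mathcal U_t(M)$ and $\vt\in\Theta$, and let $c_0$ be a sufficiently small constant.

(i). If $s<t$, then $\Gamma\ge cB$.

(ii). If $s=t$ and $|\theta_S-b|\le R$, then $\Gamma\ge c\kappa\max\{B,\ (|D|-1)y\}$.
\end{lemma}

\noindent{\bf Proof.}
For $x,x'\in F$ we have $\langle\Phi(x')-\Phi(x),\vt-\theta\rangle=u(x)-u(x')$ and $\pi_\theta(x)Y_\vt(x)=e^{u(x)}$. Since $W_\vt$ is symmetric,
\begin{equation}\label{Gamma}
\Gamma=A+c_0\kappa D\mu,\qquad
A=\sum_{\{x,x'\}\subseteq F}W_\vt(x,x')\,(e^{u(x)}-e^{u(x')})\,(u(x)-u(x')).
\end{equation}
The sum is over unordered pairs, and each of its terms is nonnegative.

Let $U$ and $V$ be the maximum and minimum of $u$ on $F$. Both $\pi_\theta$ and $\pi_\vt$ sum to one on $F$, so $V\le0\le U$. Put
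\[
H=(e^U-e^V)(U-V),\qquad h(z)=z(e^z-1).
\]
By (\ref{Ybound}), $W_\vt\ge2^{-s/2}$. For $z\in[V,U]$ we have $\phi(z)\le h(z)\le H$. Moreover $|D|\le U-V$ and $y\le2^se^U$, while $H\ge e^U(U-V-1)$ because $ze^{-z}\le1$. Hence
\begin{equation}\label{basic}
A\ge cH,\qquad \max\{B,\ (|D|-1)y\}\le2^sH.
\end{equation}
Part (i) follows, since there $\kappa=0$.

For part (ii), note that $\kappa\le M$, and that $\kappa|D|\le2M$ because $\theta_S$ and $\vt_S$ both lie in the window. We consider two cases.

\medskip
\emph{Case 1: $U\ge M/4$.} Here $e^U-e^V\ge e^U-1\ge ce^U$, and both $U$ and $e^U$ are at least $M/4$. So
\[
A\ge ce^U(U+|V|)\ge cM(e^U+|V|)\ge cM(y+B).
\]
The last step uses $\phi(z)\le e^z$ for $z\ge0$ and $\phi(z)\le|z|$ for $z\le0$. Since $|\mu|\le y$, we get $\kappa|D\mu|\le2My\le CA$. For small $c_0$, (\ref{Gamma}) now gives
\[
\Gamma\ge A/2\ge cM(y+B)\ge c\kappa(|D|y+B).
\]

\emph{Case 2: $U<M/4$.} Let $x^*$ maximize $\pi_\theta$ on $F$, and let $w$ be obtained from $x^*$ by reversing all spins in $S$. Every $x\in F$ other than $w$ differs from $x^*$ in at most $s-1$ spins. Reversing one spin changes $f_\theta$ by at most $2M$. Thus, for $x\ne w$,
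\[
\pi_\vt(x)\ge e^{-M/4}\pi_\theta(x)\ge2^{-s}e^{-M/4}e^{-2(s-1)M},
\]
and so $W_\vt(x,x^*)\ge ce^{7M/8}$. Define
\[
a=e^{u(x^*)},\qquad v=u-u(x^*),\qquad H_0=a\,h(v(w)),\qquad H_1=a\sum_{x\ne w}h(v(x)).
\]
Keeping in $A$ only the pairs $\{x,x^*\}$ with $x\ne w$, we obtain
\begin{equation}\label{H1}
A\ge ce^{7M/8}H_1 .
\end{equation}

We have $a\ge\pi_\theta(x^*)\ge2^{-s}$, so $e^v\le2^se^{M/4}$. Also $|v|\le2|\vt-\theta|_1\le4sM$. For all real $z$,
\[
z^2\le(1+|z|)h(z),\qquad (e^z-1)^2\le\max(1,e^z)h(z).
\]
Put $\Lambda(x,x')=a\,v(x)(e^{v(x')}-1)$. Then $\Lambda(w,w)=H_0$, and for $(x,x')\ne(w,w)$ these inequalities give
\[
|\Lambda(x,x')|\le C\sqrt M\,e^{M/8}\sqrt{H_1(H_0+H_1)} .
\]
By the arithmetic-geometric mean inequality, (\ref{H1}), and the boundedness of $M^2e^{-5M/8}$,
\begin{equation}\label{cross}
\sum_{(x,x')\ne(w,w)}|\Lambda(x,x')|\le\frac{H_0}2+CMe^{M/4}H_1\le\frac{H_0}2+\frac{CA}M .
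\end{equation}
It follows from (\ref{Dmu}) and (\ref{cross}) that
\[
4^sD\mu=\sum_{x,x'\in F}\chi_S(x)\chi_S(x')\Lambda(x,x')\ge\frac{H_0}2-\frac{CA}M .
\]
Since $\kappa\le M$, a small fixed $c_0$ yields $\Gamma\ge A/2+c\kappa H_0$.

Finally, let $x_+$ and $x_-$ be distinct points at which $u$ equals $U$ and $V$. By (\ref{cross}),
\[
H=\Lambda(x_+,x_+)-\Lambda(x_+,x_-)-\Lambda(x_-,x_+)+\Lambda(x_-,x_-)\le\frac{3H_0}2+\frac{CA}M .
\]
Therefore $\kappa H\le C\Gamma$, and (\ref{basic}) completes the proof. \qed

\bigskip
A sequence is called predictable if its $k$th term depends only on $X_1,\dots,X_{k-1}$. For a possibly random function $\xi$ on $\{-1,1\}^p$, write $P\xi=\sum_xP_\theta(x)\xi(x)$, and define $Q\xi$ likewise.

\begin{lemma}\label{le:conc}
Assume (C). Let $\vt_k$ be predictable with $|\vt_k|_1\le sM$. Put $Y_k=Y_{\vt_k}$ and $\bar y=n^{-1}\sum_kPY_k$. Let $\xi_k$ be predictable functions with $|\xi_k|\le C\sqrt{KY_k}$ pointwise. If $\zeta_s\le c$, then with probability at least $1-2e^{-L}$,
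\[
\Big|\frac1n\sum_{k=1}^n\{\xi_k(X_k)-P\xi_k\}\Big|\le C\zeta_s\bar y .
\]
\end{lemma}

\noindent{\bf Proof.}
By (\ref{Ybound}), $|\xi_k|\le CK$ and $PY_k\ge1$. Hence
\[
|Q\xi_k-P\xi_k|\le CK\delta,\qquad Q\xi_k^2\le CK(PY_k+2^sK\delta)\le CK\,PY_k .
\]
We have $\eta K=L/(n\eta)=\sqrt{KL/n}\le\zeta_s$. Thus $\eta|\xi_k|\le1$ when $c$ is small. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process
\[
\exp\Big(\sum_{j\le k}\big[\pm\eta\{\xi_j(X_j)-Q\xi_j\}-\eta^2Q\xi_j^2\big]\Big)
\]
is a supermartingale for either sign. By Markov's inequality, with probability at least $1-2e^{-L}$,
\[
\Big|\frac1n\sum_k\{\xi_k(X_k)-Q\xi_k\}\Big|\le\frac L{n\eta}+C\eta K\bar y\le C\zeta_s\bar y .
\]
Adding $CK\delta\le C\zeta_s\bar y$ proves the lemma. \qed

\bigskip
The last lemma is the standard regret bound for following the regularized leader; see Shalev-Shwartz (2012, Theorem 2.11). We also use the standard fact, found in the same source, that $|\cdot|_\nu^2/(\nu-1)$ is $2$-strongly convex with respect to $|\cdot|_\nu$ when $1<\nu\le2$.

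\begin{lemma}\label{le:regret}
Let $\Psi\ge0$ be continuous and $\sigma$-strongly convex, with respect to a norm $\|\cdot\|$, on a compact convex set $\Theta$. For any vectors $G_1,\dots,G_n$, let $\vt_k$ minimize $\sum_{j<k}\langle G_j,\vt\rangle+\Psi(\vt)$ over $\Theta$. Then, for every $\theta\in\Theta$,
\[
\sum_{k=1}^n\langle G_k,\vt_k-\theta\rangle\le\Psi(\theta)+\sigma^{-1}\sum_{k=1}^n\|G_k\|_*^2,
\]
where $\|\cdot\|_*$ is the dual norm.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{th:run}.}
The pilots are predictable, and $\theta\in\Theta$. Let $\Psi$ be the last term in (\ref{update}) and let $\|v\|^2=|v|_\nu^2+\kappa^2v_S^2$. Then $\Psi$ is $2/(\eta M)$-strongly convex with respect to this norm. Since $|\theta|_\nu\le sM$ and $\kappa|\theta_S-b|\le M$, we have $\Psi(\theta)\le CML/\eta$.

Each coordinate of the first term of (\ref{field}) is at most $2^{s+1}\sqrt{KY_\vt}$ in absolute value. By (\ref{Ybound}), $|\psi_\vt|\le Y_\vt\le C\sqrt{KY_\vt}$. Since $|\mathcal T|\le p^t\le e^L$, H\"older's inequality gives $|v|_1\le e|v|_\nu$. It follows that
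\begin{equation}\label{Gbound}
\|G_\vt\|_*\le C\sqrt{KY_\vt},\qquad |\langle G_\vt,\vt-\theta\rangle|\le CM\sqrt{KY_\vt}\qquad(\vt\in\Theta).
\end{equation}
Lemma \ref{le:regret} therefore yields, for every data sequence,
\begin{equation}\label{regret}
\frac1n\sum_k\langle G_{\vt_k}(X_k),\vt_k-\theta\rangle\le CM\zeta_s\Big(1+\frac1n\sum_kY_k(X_k)\Big).
\end{equation}
Suppose the minimizers are computed only to within $1/(nK)$, as in Section \ref{sec:comp}, and $G$ is evaluated at the computed points. Since $|G_\vt|_\infty\le CMK$, the left side of (\ref{regret}) changes by at most $CM/n\le CM\zeta_s$. So (\ref{regret}) still holds.

Put $D_k=\theta_S-\vt_{k,S}$. Apply Lemma \ref{le:conc} to the four sequences
\[
Y_k,\qquad M^{-1}\langle G_{\vt_k},\vt_k-\theta\rangle,\qquad
\partial_Sf_{\vt_k}+\psi_{\vt_k},\qquad R^{-1}|D_k|Y_k,
\]
the last one only when $s=t$. Each is bounded by $C\sqrt{KY_k}$. This follows from (\ref{Ybound}), (\ref{Gbound}), $|\partial_Sf_{\vt_k}|\le sM\le\sqrt K$ and $|D_k|\le2R$. For the rest of the proof we work on the event, of probability at least $1-8e^{-L}$, on which all four conclusions hold.

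The first sequence gives
\begin{equation}\label{Yavg}
\bar y/2\le n^{-1}\sum_kY_k(X_k)\le2\bar y .
\end{equation}
Let $\bar B$ and $\bar\Gamma$ be the averages of $B$ and $\Gamma$ over the pilots $\vt_1,\dots,\vt_n$ and over the fibres, each fibre being weighted by its probability under $P_\theta$. The same average of $y$ is $\bar y$. The second sequence, with (\ref{regret}) and (\ref{Yavg}), gives
\begin{equation}\label{Gammabar}
\bar\Gamma\le CM\zeta_s\bar y .
\end{equation}
The inequality $e^z\le2+2\phi(z)$ shows that $\bar y\le C(1+\bar B)$. The third sequence and Lemma \ref{le:bias} then give
\begin{equation}\label{error}
|\hat\tau-\tau_S|\le\bar B+C\zeta_s(1+\bar B).
\end{equation}

We now prove (i). If $s<t$, then Lemma \ref{le:fibre}(i) and (\ref{Gammabar}) give $\bar B\le CM\zeta_s(1+\bar B)$, and $M\zeta_s\le Me^{-M}\zeta_t\le\zeta_t$. If $s=t$ and $R=8$, then $\kappa=M/8$, and Lemma \ref{le:fibre}(ii) gives $\bar B\le C\zeta_t(1+\bar B)$. As $\zeta_t$ is small, in both cases
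\begin{equation}\label{Bbar}
\bar B\le C\zeta_t .
\end{equation}
Part (i) follows from (\ref{error}) and (\ref{Bbar}).

For (ii), Lemma \ref{le:fibre}(ii) and (\ref{Gammabar}) give
\[
\frac1n\sum_k|D_k|\,PY_k\le(1+CR\zeta_t)\bar y .
\]
By the fourth sequence, the same bound holds for $n^{-1}\sum_k|D_k|Y_k(X_k)$, with a larger $C$. Dividing by the lower bound in (\ref{Yavg}), we obtain
\[
|\bar\vt-\theta_S|\le2+CR\zeta_t\le2+R/4. \qed
\]

\noindent{\bf Proof of Theorem \ref{th:upper}.}
We have $\zeta_t\le Cr_n(\rho)$, so Theorem \ref{th:run} applies. For $|S|=t$, call a window \emph{valid} if $R$ is a power of two between $8$ and its starting value, $b$ is an integer, and $|\theta_S-b|\le R$. The valid windows form a nonrandom set of size at most $CM\le Cp$.

Take a union bound over all $S$ and all valid windows. The conclusions of Theorem \ref{th:run} hold for all these runs with probability at least $1-Cp^{t+1}e^{-L}$. This is at least $1-\rho$ when $C_0$ is large.

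The starting window is valid, since $|\theta_S|\le M$. If a valid window has $R\ge16$, then on the above event the next centre is within $2+R/4+1/2\le R/2$ of $\theta_S$. So the next window is valid too. The last run thus has a valid window with $R=8$. Theorem \ref{th:run}(i) gives the result for $|S|=t$, and it applies directly when $|S|<t$. \qed

\bigskip
\noindent{\bf Proof of Corollary \ref{cor}.}
The entry $\tilde J_{ij}$ is the point nearest to zero in the interval $[\hat J_{ij}-\lambda_n,\hat J_{ij}+\lambda_n]$. On the event of Theorem \ref{th:upper} this interval contains $J_{ij}$. Hence $\tilde J_{ij}$ lies between $0$ and $J_{ij}$, and
\[
|\tilde J_{ij}-J_{ij}|\le\min(|J_{ij}|,2\lambda_n)\le|J_{ij}|^q(2\lambda_n)^{1-q}.
\]
Every row of the symmetric matrix $\tilde J-J$ therefore has $\ell_1$ norm at most $s_0(2\lambda_n)^{1-q}$, which bounds the spectral norm. Multiplying by $2\lambda_n$ bounds the squared Euclidean norm of each row. \qed

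\bigskip
The lower bounds use a standard second moment argument.

\begin{lemma}\label{le:test}
Suppose that, under $P_0$, $m$ disjoint blocks of spins and the remaining spins are mutually independent. Let $P_j$ be obtained by changing the law of block $j$ only, and let $\chi^2(P_j\|P_0)\le\gamma$ for $1\le j\le m$. If $n\gamma\le\log(1+m/4)$, then every test of $P_0$ against $\{P_1,\dots,P_m\}$ based on $n$ observations errs with probability at least $3/8$ under one of these laws.
\end{lemma}

\noindent{\bf Proof.}
Under $P_0^n$ the likelihood ratios $dP_j^n/dP_0^n$ are independent, with mean one and variance at most $e^{n\gamma}-1\le m/4$. Their average has variance at most $1/4$. So the total variation distance between $P_0^n$ and $m^{-1}\sum_jP_j^n$ is at most $1/4$. The two error probabilities in testing these laws then sum to at least $3/4$. \qed

\bigskip
\noindent{\bf Proof of Theorems \ref{th:lower} and \ref{th:graph}.}
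We begin with Theorem \ref{th:graph}(i). By Theorem \ref{th:upper}, with probability at least $1-\rho$ all the errors $|\hat\tau_S-\tau_S|$ are less than $\alpha/2$. If $\{i,j\}$ is not an edge, then $\tau_S=0$ for every $S\supseteq\{i,j\}$. If it is an edge, it lies in a maximal set $T$, and $|\tau_T|=|\theta_T|\ge\alpha$. Hence the estimated graph is correct.

For the lower bounds, let $0<\alpha\le2^{1-t}$, and choose $m=\lfloor p/t\rfloor$ disjoint sets $S_1,\dots,S_m$ of size $t$. Let $P_0$ correspond to $f_0(x)=(M-1)\sum_ix_i$, and let $P_j$ correspond to
\[
f_j(x)=f_0(x)+\alpha\prod_{i\in S_j}(1-x_i)=f_0(x)+2^t\alpha\,I\{x\in E_j\},
\]
where $E_j$ is the event that all spins in $S_j$ equal $-1$. The width of $f_j$ is at most $M-1+2^{t-1}\alpha\le M$. Its coefficient at $S_j$ is $\pm\alpha$, and $S_j$ is its only maximal set of size at least two. All these models therefore lie in $\mathcal U_t(M,\alpha)$, and only $P_0$ has an empty graph.

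Put $a=e^{2^t\alpha}-1\le C\alpha$. Then
\[
\frac{dP_j}{dP_0}=\frac{1+aI\{x\in E_j\}}{1+aP_0(E_j)},\qquad
P_0(E_j)=(1+e^{2(M-1)})^{-t}\le Ce^{-2tM}.
\]
Consequently
\[
\chi^2(P_j\|P_0)\le a^2P_0(E_j)\le C\alpha^2e^{-2tM},\qquad
\mathrm{TV}(P_j,P_0)\le aP_0(E_j)\le C\alpha e^{-2tM}.
\]
Since $\log(1+m/4)\ge c\log p$, Lemma \ref{le:test} applies when $n\le ce^{2tM}\alpha^{-2}\log p$. When $\delta\ge C\alpha e^{-2tM}$, the law $Q=P_0$ is admissible for both $f_0$ and $f_1$, so every test errs with probability at least $1/2$ for one of them. This proves Theorem \ref{th:graph}(ii).

An estimator with entrywise error less than $\alpha/2$ gives a correct test. Take $\alpha=c\min(r_n,1)$ with $c$ small. Then one of the two conditions above holds, according to which term of $r_n$ is larger. This proves the first claim of Theorem \ref{th:lower}. The second follows on taking $\alpha=\min(3\varepsilon,2^{1-t})$, which exceeds $2\varepsilon$. \qed

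\bigskip
\noindent{\bf Proof of Theorem \ref{th:degree}.}
With $M=\max(1,\beta d)$ we have $M\le p$, $e^{4M}\le e^4e^{4\beta d}$ and $\mathcal I(d,\alpha,\beta)\subseteq\mathcal U_2(M,\alpha)$. The upper bound thus follows from Theorem \ref{th:graph}(i).

For the lower bound put $N=d+1$. Take $m=\lfloor p/N\rfloor\ge c\sqrt p$ disjoint blocks of $N$ spins, and leave the other spins isolated. Number the spins of each block $1,\dots,N$. Under $P_0$, each block is a complete graph with couplings $\beta$, from which the edges $\{1,2\}$ and $\{3,4\}$ are removed. Under $P_j$ we add, in block $j$, the term
\[
\alpha(x_1-x_3)(x_2-x_4)=\alpha(x_1x_2+x_3x_4-x_1x_4-x_2x_3).
\]
This creates two edges of strength $\alpha$ and lowers two couplings to $\beta-\alpha\ge\alpha$. All these models are ferromagnets in $\mathcal I(d,\alpha,\beta)$, and their graphs are distinct. The added term has magnitude at most $4\alpha\le2$, and it vanishes outside $E=\{x_1\ne x_3,\ x_2\ne x_4\}$. Hence $\chi^2(P_j\|P_0)\le C\alpha^2P_0(E)$. By Lemma \ref{le:test}, it remains to prove that
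\begin{equation}\label{PE}
P_0(E)\le Ce^{-4\beta d}.
\end{equation}

Condition on $x_5,\dots,x_N$ and let $Z$ be their sum. The conditional weight of $(x_1,\dots,x_4)$ is within a constant factor of $\exp\{\beta Z(x_1+\dots+x_4)\}$. On $E$ the four spins sum to zero, so the conditional probability of $E$ is at most $Ce^{-4\beta|Z|}$. Let $\ell\le N/2$ be the number of spins of the block that have the minority sign. Since $|Z|\ge N-2\ell-4$,
\[
P_0(E)\le Ce^{-4\beta N}\,\ep_0\,e^{8\beta\ell}.
\]

We show that the last expectation is bounded. If $\beta N<13$, then $8\beta\ell<52$. Suppose that $\beta N\ge13$. Values $\ell\le1/\beta$ contribute at most $e^8$. Comparison with the two constant configurations gives
\[
P_0(\ell=k)\le C\binom Nke^{-2\beta k(N-k)} .
\]
For $1/\beta<k\le N/2$ we have $\binom Nk\le(e\beta N)^k$, and so
\[
e^{8\beta k}P_0(\ell=k)\le C\big(e^9\beta Ne^{-\beta N}\big)^k\le C2^{-k}.
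\]
Summing over $k$ proves (\ref{PE}). \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{pr:fast}.}
Let $\vt^i_k$ be the pilots of the run for $\{i\}$, and let $\bar B^i$ be the corresponding value of $\bar B$. By (\ref{Bbar}), $\bar B^i\le C\zeta_2$ with probability at least $1-8e^{-L}$.

For $S=\{i,j\}$ with $i<j$, form a pilot $\vt_k$ by taking the coordinates $T\ni i$ from $\vt^i_k$ and the remaining ones from $\vt^j_k$. It is predictable, and $|\vt_k|_1\le2M$. Let $\check\theta_{ij}$ be the value $\hat\tau$ in (\ref{outputs}) for these pilots. At step $k$, the $p$ estimated local fields at $X_k$ cost $O(p^2)$ operations, and each pair then costs $O(1)$.

Fix $k$ and a fibre of $S$. On it, the errors of the two nodewise local fields have the form $\Delta_1+\Delta x_j$ and $\Delta_2+\Delta'x_i$, and
\[
f_\theta-f_{\vt_k}=\Delta_1x_i+\Delta_2x_j+\Delta x_ix_j .
\]
For each of the three pilots we have $|u|\le8M$, so $\phi(u)$ is within a factor $e^{CM}$ of $u^2$. For the pair pilot, $|u|\le U-V\le2(|\Delta_1|+|\Delta_2|+|\Delta|)$. Hence $B\le e^{CM}(\Delta_1^2+\Delta_2^2+\Delta^2)$.

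For the pilot of spin $i$, the two values of $u$ on a fibre of $\{i\}$ differ by $2(\Delta_1+\Delta x_j)$. Each value of $x_j$ has probability at least $e^{-CM}$ given the fibre of $S$. The conditional mean of the nodewise $B$ is therefore at least $e^{-CM}(\Delta_1^2+\Delta^2)$. In the same way, that for spin $j$ is at least $e^{-CM}\Delta_2^2$. Averaging over $k$ and the fibres gives
\[
\bar B\le e^{CM}(\bar B^i+\bar B^j)\le e^{CM}\zeta_2 .
\]
The bound (\ref{error}) used only Lemmas \ref{le:bias} and \ref{le:conc}, so it holds for these pilots with probability at least $1-2e^{-L}$. A union bound over spins and pairs completes the proof. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. {\it Proceedings of STOC}.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. {\it Journal of the American Statistical Association} 106, 594--607.

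Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. {\it Biometrics} 63, 413--421.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. {\it Econometrics Journal} 21, C1--C68.

Goel, S., Kane, D. and Klivans, A. (2019). Learning Ising models with independent failures. {\it Proceedings of COLT}.

Haah, J., Kothari, R. and Tang, E. (2022). Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. {\it Proceedings of FOCS}.

Hamilton, L., Koehler, F. and Moitra, A. (2017). Information theoretic properties of Markov random fields, and their algorithmic applications. {\it Advances in Neural Information Processing Systems} 30.

Jayakumar, A., Shukla, S., Vuffray, M., Lokhov, A. Y. and Misra, S. (2026). Computationally sufficient statistics for Ising models. arXiv:2602.12449.

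Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. {\it Proceedings of FOCS}.

Prasad, A., Srinivasan, V., Balakrishnan, S. and Ravikumar, P. (2020). On learning Ising models under Huber's contamination model. {\it Advances in Neural Information Processing Systems} 33.

Ravikumar, P., Wainwright, M. J. and Lafferty, J. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. {\it Annals of Statistics} 38, 1287--1319.

Santhanam, N. and Wainwright, M. J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. {\it IEEE Transactions on Information Theory} 58, 4117--4134.

Shalev-Shwartz, S. (2012). Online learning and online convex optimization. {\it Foundations and Trends in Machine Learning} 4, 107--194.

Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. {\it Biometrika} 97, 171--180.

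van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. {\it Annals of Statistics} 42, 1166--1202.

Vuffray, M., Misra, S. and Lokhov, A. Y. (2020). Efficient learning of discrete graphical models. {\it Advances in Neural Information Processing Systems} 33.

Vuffray, M., Misra, S., Lokhov, A. Y. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. {\it Advances in Neural Information Processing Systems} 29.

Wu, S., Sanghavi, S. and Dimakis, A. (2019). Sparse logistic regression learns all discrete pairwise graphical models. {\it Advances in Neural Information Processing Systems} 32.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\it Journal of the Royal Statistical Society, Series B} 76, 217--242.

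\endgroup
\end{document}
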